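# Vanishing bid noise leaves only posted prices learnable in randomly discretized bilateral bargaining games

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-double auction between one buyer and one seller has a continuum of equilibria, and learning algorithms have been observed to end in very different ones. We determine which outcomes remain learnable when bids carry a small Gaussian error. We assume risk-neutral traders, $0<k<1$, and independent priors on $[0,1]$ with densities bounded above and away from zero. Each prior is discretized by drawing one type from each of $N$ quantile cells, and the noise vanishes before $N$ grows. With probability tending to one, every pure equilibrium is then close to a posted price, possibly one at which nobody trades. So is every attracting point of Simultaneous Online Dual Averaging (SODA) on a sufficiently fine bid grid. If traders smooth only their own bids, every posted price is also approximated by an attracting point. For $k=1/2$ and uniform priors, the best learnable efficiency then tends to 75%, against 84.4% in the linear equilibrium of the noiseless game. For continuous types, we show that no step-function equilibrium with two or more prices survives the noise.

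Keywords: Auctions/bidding, Game theory, Equilibrium selection, Machine learning

## 1. Introduction

When a buyer and a seller do not know each other's valuation, voluntary and unsubsidized trade is in general inefficient (Myerson and Satterthwaite, 1983). How much is lost depends on the procedure and on the equilibrium that is played. The standard procedure is the $k$-double auction of Chatterjee and Samuelson (1983). The good changes hands if the bid $b$ is at least the ask $s$, and the price is $kb+(1-k)s$.

For $k=1/2$ and uniform priors, this game has a linear equilibrium that is second-best. It also has continua of differentiable equilibria and of step-function equilibria, whose gains from trade range down to zero (Leininger et al., 1989). To evaluate the mechanism, one needs a way to choose among them.

### 1.1. Equilibrium Computation

Bichler et al. (2023a) approach this question with two learning algorithms. In their experiments, Neural Pseudogradient Ascent (NPGA) finds the linear equilibrium, while SODA from a random start finds step functions with a few prices. They prove local convergence of NPGA within the class of linear strategies. They also expect step functions to be attracting, because of a robustness property established by Leininger et al. (1989).

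Utilities in this game jump at $b=s$, and NPGA smooths the jump with Gaussian perturbations. Smoothing is also the device by which Nash (1953) selected one equilibrium of the demand game under complete information. This suggests a test: which outcomes are learnable and survive an arbitrarily small amount of noise in the bids?

### 1.2. Contributions

We answer this question for risk-neutral traders, $0<k<1$, and independent priors on $[0,1]$ with densities bounded above and away from zero. We use a random discretization of the types and let the noise vanish before the discretization is refined. We call an outcome learnable if it belongs to an attracting point of SODA.

First, with probability tending to one, *all learnable outcomes are close to posted prices* (Theorem 1). In fact, this holds for all pure equilibria, whichever algorithm finds them. If traders smooth their own bids, every posted price is also approximately learnable, so the characterization is exact in the limit.

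Second, if the errors are actually executed and the priors are uniform, the only candidates are no trade and, for $k=1/2$, the posted price $1/2$ (Theorem 2).

Third, in the game with continuous types, no step-function equilibrium with two or more prices is a limit of equilibria with vanishing noise (Theorem 3).

The proof of Theorem 1 has three parts. Noise forces each intermediate price to solve a Nash bargaining problem among the types who name it. In this problem, buyers with little surplus have great weight, so that dispersed prices require a long cascade of low prices, each used by very few sellers. Finally, every price in the cascade must satisfy both its bargaining condition and an incentive constraint. A counting argument shows that so many coincidences almost never occur.

Section 2 reviews the literature, and Sections 3 and 4 introduce the model and the algorithm. Section 5 presents the results, and Section 6 concludes. The proofs are in the appendices.

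## 2. Related Literature

### 2.1. Bilateral Trade

The multiplicity of equilibria is due to Leininger et al. (1989) and Satterthwaite and Williams (1989). Selection by vanishing uncertainty or bidding errors goes back to Nash (1953) and Carlsson (1991); see also Van Essen (2014). These papers assume complete information. Our bargaining condition extends their idea of equating the two sides' first-order conditions, and it leads to a product of the kind proposed by Harsanyi and Selten (1972).

Agastya (2004) studies stochastic stability under complete information, and Saran and Serrano (2007) study it for traders driven by ex-post regret. The pressure from marginal buyers in our proof resembles the Coasian force in dynamic bargaining (Ausubel and Deneckere, 1992). Hagerty and Rogerson (1987) obtain posted prices by requiring dominant strategies. We reach them within a fixed mechanism and with Bayesian incentives only.

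### 2.2. Equilibrium Learning Algorithms

NPGA and SODA were introduced by Bichler et al. (2021, 2022). Standard sufficient conditions for convergence fail in auctions (Bichler et al., 2023a,b). Recent guarantees cover first-price auctions (Bürgermeister et al., 2026) and symmetric pricing games (Bichler et al., 2026).

It is known that only strict equilibria are asymptotically stable under regularized learning in continuous time (Flokas et al., 2020). We use a discrete-time form of this principle. Our contribution is to identify the outcomes of the strict equilibria.

## 3. Economic Model

### 3.1. Preliminaries

The following assumption holds throughout.

**Assumption 1.** *Traders are risk-neutral and $0<k<1$. The buyer's value $v$ and the seller's cost $c$ are independent. Their distributions $F_B,F_S$ on $[0,1]$ have densities with values in $[1/L,L]$.*

We call the game with these priors the *continuous game*. In the *$N$-type game*, the types are
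$$v_i=F_B^{-1}\Big(\frac{i-\omega_i}{N}\Big),\qquad c_i=F_S^{-1}\Big(\frac{i-\omega_i'}{N}\Big),\qquad i=1,\dots,N,$$
and each has probability $1/N$. The numbers $\omega_i,\omega_i'$ are independent and uniform on $(0,1)$. They are drawn once, before the game is played. Almost surely the $2N$ types are distinct, and we only consider such draws.

Assumption 1 gives three facts about the types on each side:

- An interval of length $\ell$ in $[0,1]$ contains between $N\ell/L-2$ and $NL\ell+2$ types.
- The $i$-th type above a point $p$ is at most $p+L(i+1)/N$.
- As a random variable, each type has density at most $NL$.

In an equilibrium, every type maximizes its interim utility.

### 3.2. The k-Double Auction with Bid Noise

Bids and asks lie in $[0,1]$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a noise level $\sigma>0$, put $z=(b-s)/\sigma$ and $P=kb+(1-k)s$. The utilities are
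$$u_B=(v-P)\Phi(z)+\kappa_B\sigma\varphi(z),\qquad u_S=(P-c)\Phi(z)+\kappa_S\sigma\varphi(z),\tag{1}$$
where $\kappa_B,\kappa_S$ are fixed constants. Direct integration shows that (1) covers three models.

1. *Own-bid smoothing:* $\kappa_B=-k$ and $\kappa_S=k-1$. Each trader averages utility over a $\mathcal N(0,\sigma^2)$ perturbation of his or her own bid. This is the smoothing of NPGA, applied to the bid itself.
2. *Executed errors:* $\kappa_B=-\kappa_S=1/2-k$. Both bids reach the auctioneer with independent $\mathcal N(0,\sigma^2/2)$ errors.
3. *Uncertain agreement:* $\kappa_B=\kappa_S=0$. Trade takes place at price $P$ with probability $\Phi(z)$.

The marginal utilities are
$$\begin{aligned}\partial_bu_B&=(v-b)\varphi(z)/\sigma+(1-k-\kappa_B)z\varphi(z)-k\Phi(z),\\ \partial_su_S&=-(s-c)\varphi(z)/\sigma-(k-\kappa_S)z\varphi(z)+(1-k)\Phi(z).\end{aligned}\tag{2}$$

The *outcome* of a pure profile assigns to each pair of types the trade probability $q=\Phi(z)$ and the payment $t=Pq$. Without noise, $q=\mathbb 1\{b\ge s\}$. The distance between two outcomes is $\mathbb E|q-q'|+\mathbb E|t-t'|$, with the expectation taken over types. The *posted price* $p\in[0,1]$ is the outcome $q=\mathbb 1\{c\le p\le v\}$, $t=pq$. The posted price $0$ means no trade.

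### 3.3. Equilibrium Analysis

For a bid function $\beta$ and an ask function $\alpha$, let $G(p)=\Pr(\beta\ge p)$ and $H(p)=\Pr(\alpha\le p)$. Let $\underline p$ be the lowest ask and $\overline p$ the highest bid, ignoring null sets. Without noise, the interim utilities are
$$U(v,b)=(v-b)H(b)+(1-k)\int_0^bH,\qquad W(c,s)=(s-c)G(s)+k\int_s^1G.\tag{3}$$

A *step equilibrium* is a pure equilibrium of the noiseless $N$-type game with the following form. There are prices $p_1<\dots<p_n$, with $n\ge2$, and nonempty blocks $B_j$ and $S_j$ of buyers and sellers who name $p_j$. Every buyer with $v>p_1$ names some $p_j<v$. The other buyers bid below $p_1$, except that a buyer with $v=p_1$ may belong to $B_1$. Likewise, every seller with $c<p_n$ names some $p_j>c$. The others ask above $p_n$, except that a seller with $c=p_n$ may belong to $S_n$.

Let $g_j,h_j$ be the probabilities of $B_j,S_j$, and put $G_j=G(p_j)$ and $H_j=H(p_j)$. By (3), the blocks consist of consecutive types in increasing order. The value and the cost at which a trader is indifferent between $p_j$ and $p_{j+1}$ are
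$$p_{j+1}+k(p_{j+1}-p_j)\frac{H_j}{h_{j+1}}\quad\text{and}\quad p_j-(1-k)(p_{j+1}-p_j)\frac{G_{j+1}}{g_j}.\tag{4}$$
These thresholds must separate the adjacent blocks.

Noise adds a condition at each price. Define
$$X_j=kH_j\sum_{v\in B_j,\ v>p_j}\frac1{v-p_j},\qquad Y_j=(1-k)G_j\sum_{c\in S_j,\ c<p_j}\frac1{p_j-c}.$$
A step equilibrium is *balanced* if $X_1\le Y_1$, $X_n\ge Y_n$, and $X_j=Y_j$ for $1<j<n$. The equality says that $p_j$ maximizes the Nash product
$$\prod_{v\in B_j}(v-p)^{kH_j}\prod_{c\in S_j}(p-c)^{(1-k)G_j}.$$

**Proposition 1.** *Fix a draw of the $N$-type game, and let pure equilibria converge to $(\beta,\alpha)$ along a sequence $\sigma\to0$. If $\underline p<\overline p$, then $(\beta,\alpha)$ is a balanced step equilibrium and the outcomes converge to its outcome. Otherwise, the outcomes are eventually within $3/N$ of a posted price.*

Call a step equilibrium *$\delta$-dispersed* if its probability of trade and its price range $p_n-p_1$ are both at least $\delta$.

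**Proposition 2.** *Fix $\delta\in(0,1)$. Uniformly over all draws, every balanced $\delta$-dispersed step equilibrium has $\Omega(\log N)$ prices. For every $a>0$, the probability that such an equilibrium exists is $O(N^{-a})$.*

The proofs are in Appendices A and B.

## 4. Learning Algorithm

SODA restricts bids to a grid $\{0,1/M,\dots,1\}$. We use its standard entropic regularizer. A profile $\theta$ specifies a distribution over the grid for every type $\tau$, and all types update simultaneously:
$$\theta_{t+1}(b\mid\tau)\ \propto\ \theta_t(b\mid\tau)\exp\big(\eta_tU^\sigma_\tau(b;\theta_t)\big).\tag{5}$$
Here $U_\tau^\sigma$ is the interim utility derived from (1). The step sizes $\eta_t$ are positive and have infinite sum.

A profile $\theta^*$ is *attracting* if there is a sequence $\rho_t\to0$ with $\|\theta_t-\theta^*\|\le\rho_t\|\theta_0-\theta^*\|$ for all $t$ and all $\theta_0$ in a neighborhood of $\theta^*$. Local exponential stability is a special case.

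**Proposition 3.** *The attracting points of SODA are exactly the strict equilibria of the game on the grid. For almost every draw, all $\sigma$ outside a countable set, and all $M$, every pure equilibrium on the grid is strict.*

The proof is in Appendix C.

## 5. Results

### 5.1. Two Quasi-Linear Traders with General Priors

**Theorem 1.** *Let Assumption 1 hold, and fix $\kappa_B,\kappa_S$ and $\varepsilon,a>0$. With probability $1-O(N^{-a})$, the $N$-type game has a threshold $\sigma_0>0$ such that the following holds for all $\sigma\in(0,\sigma_0)$ and all sufficiently large $M$, depending on the draw and on $\sigma$.*

1. *Every pure equilibrium, with bids in $[0,1]$ or on the grid, has an outcome within $\varepsilon$ of a posted price. In particular, so does every attracting point of SODA.*
2. *Under own-bid smoothing, every posted price is within $\varepsilon$ of the outcome of a pure equilibrium on the grid. Except for countably many $\sigma$, this equilibrium is an attracting point of SODA.*

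The proof is in Appendix D. The gains from trade of two outcomes differ by at most their distance. Under own-bid smoothing, and in the order of limits of the theorem, the highest learnable gains from trade therefore converge to
$$\max_p\ \mathbb E\big[(v-c)\mathbb 1\{c\le p\le v\}\big].$$

### 5.2. Two Quasi-Linear Traders with Uniform Priors

For uniform priors, this maximum is $\max_pp(1-p)/2=1/8$, or 75% of the first-best value $1/6$. The linear equilibrium for $k=1/2$ yields $9/64$, or 84.4%. Two examples with $k=1/2$ show the roles of the noise and of the random draw. In both, seller $j$ and buyer $j+d$ name $p_j$ for $j=1,\dots,N-d$. The other buyers bid $0$ and the other sellers ask $1$.

*Discretization alone does not cause the loss.* Let $N=4d-2$ and $p_j=(d+2(j-1)/3)/N$. The thresholds (4) are $(j+d)/N$ and $j/N$. These are cell boundaries, as are $p_1$ and $p_n$. The profile is thus a noiseless equilibrium for every draw, and its gains from trade tend to $9/64$.

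*Proposition 2 needs the random draw.* Let $N=4d-1$, place all types at their cell midpoints, and let $p_j=(d+2j/3-1/2)/N$. The thresholds are $(j+d+1/6)/N$ and $(j-1/6)/N$, and $X_j=Y_j=3/2$ for all $j$. On this special grid, a balanced step equilibrium approximates the linear one.

If errors are executed, traders with no real prospect of trade still bid close enough to tempt the other side. This removes almost all posted prices as well.

**Theorem 2.** *Consider uniform priors and executed errors. With the quantifiers of Theorem 1, every pure equilibrium has an outcome within $\varepsilon$ of no trade or, if $k=1/2$, of the posted price $1/2$.*

This is a necessary condition. We do not claim that pure equilibria exist in this case.

### 5.3. Continuous Types

The last result needs no discretization.

**Theorem 3.** *Let Assumption 1 hold, and let pure equilibria of the continuous game converge almost everywhere to $(\beta,\alpha)$ along a sequence $\sigma\to0$. If $\underline p<\overline p$, then $\Pr(\alpha=\underline p)=\Pr(\beta=\overline p)=0$.*

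An $n$-step equilibrium of Leininger et al. (1989) with $n\ge2$ has a positive mass of sellers at its lowest price. Hence none of these equilibria is such a limit. Theorems 2 and 3 are proved in Appendix E.

## 6. Conclusions

Without noise, the prices in a step equilibrium are conventions that can be adjusted to fit the incentive constraints. Noise removes this freedom by making each price the result of a bargain. In a typical fine discretization, the only pure equilibria that remain are close to posted prices.

Our results concern exact equilibria and local convergence. They do not describe runs that never converge or that stop at a small utility loss, and Theorem 1 does not cover a fixed noise level as $N$ grows. They therefore do not conflict with the experiments of Bichler et al. (2023a), which run SODA without noise and NPGA with small networks. Risk aversion and correlated types remain open.

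## References

Agastya, M. (2004). Stochastic stability in a double auction. *Games and Economic Behavior*, 48:203–222.

Ausubel, L. M. and Deneckere, R. J. (1992). Durable goods monopoly with incomplete information. *Review of Economic Studies*, 59:795–812.

Bichler, M., Fichtl, M., Heidekrüger, S., Kohring, N., and Sutterer, P. (2021). Learning equilibria in symmetric auction games using artificial neural networks. *Nature Machine Intelligence*, 3:687–695.

Bichler, M., Fichtl, M., and Oberlechner, M. (2022). Computing Bayes Nash equilibrium strategies in auction games via simultaneous online dual averaging. arXiv:2208.02036.

Bichler, M., Hierhager, P., and Höhener, J.-S. (2026). Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.

Bichler, M., Kohring, N., Oberlechner, M., and Pieroth, F. (2023a). Learning equilibrium in bilateral bargaining games. *European Journal of Operational Research*, 311:660–678.

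Bichler, M., Lunowa, S. B., Oberlechner, M., Pieroth, F. R., and Wohlmuth, B. (2023b). On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.

Bürgermeister, J., Durmann, J., Bichler, M., Ahunbay, M. Ş., Pradelski, B., and Scarsini, M. (2026). Simultaneous gradient learning in first-price auctions. arXiv:2610.38487.

Carlsson, H. (1991). A bargaining model where parties make errors. *Econometrica*, 59:1487–1496.

Chatterjee, K. and Samuelson, W. (1983). Bargaining under incomplete information. *Operations Research*, 31:835–851.

Flokas, L., Vlatakis-Gkaragkounis, E. V., Lianeas, T., Mertikopoulos, P., and Piliouras, G. (2020). No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514.

Hagerty, K. M. and Rogerson, W. P. (1987). Robust trading mechanisms. *Journal of Economic Theory*, 42:94–107.

Harsanyi, J. C. and Selten, R. (1972). A generalized Nash solution for two-person bargaining games with incomplete information. *Management Science*, 18(5):P80–P106.

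Leininger, W., Linhart, P., and Radner, R. (1989). Equilibria of the sealed-bid mechanism for bargaining with incomplete information. *Journal of Economic Theory*, 48:63–106.

Myerson, R. B. and Satterthwaite, M. A. (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29:265–281.

Nash, J. (1953). Two-person cooperative games. *Econometrica*, 21:128–140.

Saran, R. and Serrano, R. (2007). The evolution of bidding behavior in private-values auctions and double auctions. Working Paper 2007-1, Brown University.

Satterthwaite, M. A. and Williams, S. R. (1989). Bilateral trade with the sealed bid k-double auction: Existence and efficiency. *Journal of Economic Theory*, 48:107–133.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum n-person submodular games. *SIAM Journal on Control and Optimization*, 17:773–787.

Van Essen, M. (2014). A simple bargaining model where parties make errors. MPRA Paper 58952.

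## Appendix A. Limits of Equilibria

The reflection $(v,c,b,s,k)\mapsto(1-c,1-v,1-s,1-b,1-k)$, with $\kappa_B$ and $\kappa_S$ exchanged, swaps the two traders. Every statement about buyers thus has a mirror image for sellers. For $\sigma>0$, utility is affine in the trader's type, with a slope that is strictly increasing in the trader's own bid or ask. Equilibrium strategies are therefore nondecreasing.

Fix either the continuous game or an $N$-type game. Let pure equilibria $(\beta_\sigma,\alpha_\sigma)$ converge almost everywhere to $(\beta,\alpha)$, and write $z=(\beta_\sigma(v)-\alpha_\sigma(c))/\sigma$. The quantities $G,H,U,W,\underline p,\overline p$ refer to the limit. Call $v$ and $c$ *tied* if $\beta(v)=\alpha(c)$, and let
$$e_\sigma(v)=\mathbb E_c\big[\mathbb 1\{\text{tied}\}(1-\Phi(z))\big].$$

**Lemma 1.** *For almost every $v$:*

*(a) If $v>\underline p$, then $\underline p\le\beta(v)\le v$ and $\beta(v)$ maximizes $U(v,\cdot)$. If moreover $\beta(v)<v$, then $e_\sigma(v)\to0$.*

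*(b) If $v\le\underline p$, then $\beta(v)\le\underline p$. If $v<\underline p$, the trade probability of $v$ tends to zero.*

*Proof.* Write $\beta=\beta(v)$. By dominated convergence, the equilibrium utility of $v$ is $U(v,\beta)-(v-\beta)e_\sigma+o(1)$. The utility of a fixed bid $b$ that is not an atom of $H$ tends to $U(v,b)$. Such bids approach the supremum of $U(v,\cdot)$, since this function is right-continuous and $U(v,1)\le U(v,1-)$. Hence
$$\sup_bU(v,b)\le U(v,\beta)-(v-\beta)e_\sigma+o(1).\tag{A.1}$$
If $\beta\le v$, then $\beta$ is a maximizer. If $\beta<v$, then also $e_\sigma\to0$.

Suppose that $\beta>v$. Let $\chi_\sigma=H(\beta)-H(\beta-)-e_\sigma\ge0$ be the probability of trading with a tied seller. The right side of (A.1) equals $U(v,\beta-)-(\beta-v)\chi_\sigma+o(1)$, while (3) gives
$$U(v,v)\ge U(v,\beta-)+k(\beta-v)H(\beta-).$$
Thus $H(\beta-)=0$ and $\chi_\sigma\to0$. So $\beta\le\underline p$, and the trade probability vanishes. Since (b) is immediate when $\beta\le v$, this proves (b).

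If $v>\underline p$, the left side of (A.1) is positive, so the trade probability does not vanish. This excludes both $\beta>v$ and $\beta<\underline p$, and proves (a). ∎

Define $m_B(v)=\mathbb E_c\varphi(z)/\sigma$ and $m_S(c)=\mathbb E_v\varphi(z)/\sigma$. At interior bids and asks, (2) gives the first-order conditions
$$\begin{aligned}(v-\beta_\sigma(v))\,m_B(v)&=k\,\mathbb E_c\Phi(z)-(1-k-\kappa_B)\,\mathbb E_c[z\varphi(z)],\\(\alpha_\sigma(c)-c)\,m_S(c)&=(1-k)\,\mathbb E_v\Phi(z)-(k-\kappa_S)\,\mathbb E_v[z\varphi(z)].\end{aligned}\tag{A.2}$$

*Proof of Proposition 1.* If $\underline p>\overline p$, trade vanishes. Suppose that $\underline p=\overline p=p$. By Lemma 1 and its mirror image, in the limit all pairs with $c<p<v$ trade at price $p$, and no pair with $v<p$ or $c>p$ trades. At most one type equals $p$. The distance to the posted price $p$ is thus at most $2/N+o(1)$.

Now let $\underline p<\overline p$. For $v>\underline p$, the function $U(v,\cdot)$ is continuous at $v$ and has slope $-kH(v-)<0$ just to its left. So $\beta(v)<v$. Likewise, $\alpha(c)>c$ for $c<\overline p$.

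In a tie above $\underline p$, the buyer has $v>\underline p$. In a tie at $\underline p$, the seller has $c<\overline p$. Lemma 1(a) or its mirror image therefore gives $z\to+\infty$ for every tied pair, and the outcomes converge as claimed. By Lemma 1(b), buyers with $v<\underline p$ are not tied, so they bid below $\underline p$. All buyers with $v\le\underline p$ earn zero, which is optimal for them. The same argument applies to sellers, so $(\beta,\alpha)$ is an equilibrium.

A bid above $\underline p$ that matches no ask could be lowered profitably. An ask below $\overline p$ that matches no bid could be raised profitably. Hence bids and asks take the same values in $[\underline p,\overline p]\subset(0,1)$, and the limit is a step equilibrium.

It remains to prove balance. Every pair has $z\varphi(z)\to0$, and every untied pair has $\varphi(z)/\sigma\to0$. Summing over the pairs in $B_j\times S_j$ in two ways gives
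$$\sum_{v\in B_j}m_B(v)=\sum_{c\in S_j}m_S(c)+o(1).$$
By (A.2), $m_B(v)\to kH_j/(v-p_j)$ if $v>p_j$, and $m_S(c)\to(1-k)G_j/(p_j-c)$ if $c<p_j$. For $1<j<n$, this yields $X_j=Y_j$. For $j=1$, the left side may contain one further nonnegative term, so $X_1\le Y_1$. The case $j=n$ is the mirror image. ∎

## Appendix B. Proof of Proposition 2

We first show that a seller keeps a definite margin if enough buyers bid well above her ask.

**Lemma 2.** *Suppose that $s\ge c$ maximizes $W(c,\cdot)$ and that $G(s+x)\ge x$ for some $x\in(0,1)$. Then*
$$s-c\ \ge\ \gamma(x):=\big(kx^{2-k}/2\big)^{1/(1-k)}.$$

*Proof.* Since $\gamma(x)\le x$, we may assume that $s-c<x$. Take $t\in(s-c,x]$ and put $I(y)=\int_s^{s+y}G$. For $0<y\le x$, the inequality $W(c,s+y)\le W(c,s)$ gives $yG(s+y)\le kI(y)+t$. Thus $(kI(y)+t)y^{-k}$ is nonincreasing. Compare $y=x$ with $y=t$, using $I(x)\ge x^2$ and $I(t)\le t$. This gives $kx^{2-k}\le2t^{1-k}$. Now let $t\downarrow s-c$. ∎

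Consider a balanced $\delta$-dispersed step equilibrium, and put $x=\delta/4$ and $\gamma=\gamma(x)$.

*Step 1: choosing one end.* Let $j^*$ be the first index with $H_{j^*}\ge2x$, where $H_0=0$. The trade probability is at most $H_{j^*-1}+G_{j^*}$, so $G_{j^*}\ge2x$ as well. Either $p_{j^*}-p_1\ge2x$ or $p_n-p_{j^*}\ge2x$. By reflection, it suffices to treat the first case.

Let $r<j^*$ be the last index with $p_r\le p_1+x$. For $j\le r$, Lemma 2 gives
$$p_j-c\ge\gamma\qquad\text{for all }c\in S_j.\tag{B.1}$$

*Step 2: the cascade.* For $j\le r$, balance and (B.1) imply $X_j\le Y_j\le Nh_j/\gamma$. Hence
$$\frac{k\gamma}{N}\sum_{v\in B_j,\ v>p_1}\frac1{v-p_1}\le\frac{h_j}{H_j}.$$
Let $K_j$ be the number of values above $p_1$ in $B_1\cup\dots\cup B_j$. The $i$-th of them is within $L(i+1)/N$ of $p_1$. Sum over the blocks and use $\sum_{i=1}^K1/(i+1)\ge\log(1+K/2)$. With $\lambda=k\gamma/L$, we obtain
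$$\lambda\log(1+K_j/2)\le\sum_{i\le j}\frac{h_i}{H_i}\le j\qquad(j\le r).\tag{B.2}$$
Every value in $(p_1,p_1+x]$ belongs to one of the first $r$ blocks, so $1+K_r/2\ge Nx/(2L)$. Therefore $r\ge\lambda\log(Nx/(2L))$, which proves the first claim.

Fix an integer $m\ge3$ and take $N$ so large that this bound exceeds $m$. Below, $C$ denotes constants that depend only on $m,\delta,k,L$. By (B.2), each of $B_1,\dots,B_m$ has at most $K=2e^{m/\lambda}$ members. Since $h_i/H_i\le\log(H_i/H_{i-1})$ for $i\ge2$, inequality (B.2) at $j=r$ also gives
$$\lambda\log\frac{Nx}{2L}\le m+\log\frac1{H_m},\qquad\text{and so}\qquad H_m\le CN^{-\lambda}.$$

*Step 3: counting patterns.* A *pattern* lists the indices of the types in $B_1,\dots,B_m$ and $S_1,\dots,S_m$. It is determined by the first index in $B_1$ and the $2m$ block sizes. In turn, it determines $g_j,G_j,H_j$ for $j\le m$. By Steps 1 and 2, the pattern of our equilibrium belongs to a deterministic list of at most
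$$CN^{1+(1-\lambda)m}$$
patterns, all with $|B_j|\le K$ and $G_m\ge2x$.

*Step 4: the probability of a pattern.* Fix a pattern from this list, and regard the types as random. For $2\le j\le m$, consider
$$\Psi_j(p)=kH_j\sum_{v\in B_j}\frac1{v-p}-(1-k)G_j\sum_{c\in S_j}\frac1{p-c}.$$
If $\max S_j<\min B_j$, this function increases strictly from $-\infty$ to $\infty$ between these two points. Let $\pi_j$ be its root there. An equilibrium with the given pattern must have $p_j=\pi_j$.

By (4) and (B.1), such an equilibrium requires the following event $E_j$ for each $j=3,\dots,m$. The roots $\pi_{j-1}$ and $\pi_j$ are defined, $\pi_j\ge\max S_j+\gamma$, and
$$\max S_{j-1}\le\pi_{j-1}-(1-k)(\pi_j-\pi_{j-1})\frac{G_j}{g_{j-1}}\le\min S_j.$$
The outer terms differ by at most $2L/N$. Also $g_{j-1}\le K/N$ and $G_j\ge2x$. So $E_j$ confines $\pi_j$ to an interval of length at most $C/N^2$, which depends only on the costs and on the values in $B_{j-1}$.

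Let $v^\circ=\min B_j$, and condition on all other types. This fixes that interval and the events $E_3,\dots,E_{j-1}$. Implicit differentiation gives
$$\frac{d\pi_j}{dv^\circ}=\frac{kH_j(v^\circ-\pi_j)^{-2}}{kH_j\sum_{B_j}(v-\pi_j)^{-2}+(1-k)G_j\sum_{S_j}(\pi_j-c)^{-2}}>0.$$
The values of $v^\circ$ for which $E_j$ holds therefore form an interval. On it, $\Psi_j(\pi_j)=0$ and $\pi_j-c\ge\gamma$ imply
$$(1-k)G_j\sum_{S_j}(\pi_j-c)^{-2}\le\frac{kH_j}{\gamma}\sum_{B_j}(v-\pi_j)^{-1}\le\frac{kH_j}{\gamma}\sum_{B_j}(v-\pi_j)^{-2}.$$
Thus $d\pi_j/dv^\circ\ge\gamma/(2K)$, and this interval also has length at most $C/N^2$. The variable $v^\circ$ is independent of the other types and has density at most $NL$. The conditional probability of $E_j$ is therefore at most $C/N$.

It follows that $\Pr(E_3\cap\dots\cap E_m)\le CN^{2-m}$. A union bound over patterns gives $CN^{3-\lambda m}$. Choosing $m\ge(3+a)/\lambda$ completes the proof. ∎

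## Appendix C. Proof of Proposition 3

Let $\theta^*$ be attracting. Then every step of (5) fixes it. Suppose it is not pure, and restrict (5) to the invariant face of profiles with the same supports. In log-odds coordinates, a step has the form $y\mapsto y+\eta_tw(y)$.

No type's payoffs depend on its own coordinates, so the Jacobian of $w$ at $\theta^*$ has trace zero. It thus has an eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$. The derivative of the $t$-step map has the eigenvalue $\prod_{i<t}(1+\eta_i\mu)$, of modulus at least one. This contradicts $\rho_t\to0$, so $\theta^*$ is pure.

Suppose some type has another bid that is at least as good. Give that bid a small initial weight and leave all other types unchanged. The other types never move, and the weight never decreases. Hence $\theta^*$ must be a strict equilibrium.

Conversely, near a strict equilibrium each equilibrium bid beats all others by some $\zeta>0$. In step $t$, the odds of every other bid against it are multiplied by at most $e^{-\zeta\eta_t}$. A neighborhood defined by small odds is therefore invariant, and we can take $\rho_t=C\exp(-\zeta\sum_{i<t}\eta_i)$.

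For the last claim, fix $M$, a type, two different bids, and a vector of opposing bids on the grid. At $\sigma=1$, the utility difference between the two bids is an affine function of the type with nonzero slope. It is thus almost surely nonzero. It is also real-analytic in $\sigma>0$, so it vanishes for at most countably many $\sigma$. There are countably many such comparisons. ∎

## Appendix D. Proof of Theorem 1

### Appendix D.1. Every Pure Equilibrium Is Close to a Posted Price

A step equilibrium with trade probability below $\delta$ is within $2\delta$ of no trade.

Suppose instead that $p_n-p_1<\delta$. Trade requires $v\ge p_1$ and $c\le p_n$, and all prices paid lie in $[p_1,p_n]$. A buyer in $B_j$ does not prefer $p_n$, so $(v-p_n)(H_n-H_j)\le\delta$ by (3). A buyer with $v\ge p_n+\sqrt\delta$ thus misses at most mass $\sqrt\delta$ of the sellers with $c<p_n$. The types in $[p_1,p_n+\sqrt\delta]$ have mass $O(\sqrt\delta+1/N)$. The outcome is therefore within $O(\sqrt\delta+1/N)$ of the posted price $p_1$.

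Choose $\delta$ small and $N$ large, so that these bounds and $3/N$ are below $\varepsilon/2$. By Proposition 2, with probability $1-O(N^{-a})$ there is no balanced $\delta$-dispersed step equilibrium. Fix such a draw.

If part 1 failed for bids in $[0,1]$ along a sequence $\sigma\to0$, a convergent subsequence of equilibria would contradict Proposition 1. So for all small $\sigma$, every pure equilibrium is at distance less than $\varepsilon$ from a posted price.

Fix such a $\sigma$. Utilities and outcomes are continuous in the bids. Every limit of pure grid equilibria as $M\to\infty$ is thus an equilibrium with bids in $[0,1]$. The bound therefore also holds on all sufficiently fine grids. Proposition 3 gives the statement about SODA.

### Appendix D.2. Every Posted Price Is Approximated

Under own-bid smoothing, (2) becomes
$$\partial_bu_B=(v-s)\frac{\varphi(z)}\sigma-k\Phi(z),\qquad\partial_su_S=-(b-c)\frac{\varphi(z)}\sigma+(1-k)\Phi(z).\tag{D.1}$$

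Within $O(1/N)$ of any $p\in[0,1]$, there is a cost that lies below a value. Hence there are also a cost $c^*$ and a value $v^*>c^*$ within that distance with no type between them. Every posted price in $(c^*,v^*)$ is within $O(1/N)$ of the posted price $p$. Since there are finitely many such pairs, it suffices to treat one.

Let $B=\{v\ge v^*\}$ and $S=\{c\le c^*\}$, with probabilities $G$ and $H$. The other buyers bid $0$ and the other sellers ask $1$. We construct bids for $B$ and asks for $S$ by a monotone iteration in the manner of Topkis (1979). Throughout, $\sigma$ is small, $M\ge1/\sigma$ is large enough given $\sigma$, and $o(1)$ refers to $\sigma\to0$.

*Step 1: two bounding profiles.* For $\pi\in(c^*,v^*)$, put
$$w_v=\frac{kH}{v-\pi},\quad w_c=\frac{(1-k)G}{\pi-c},\quad T_B=\frac1N\sum_Bw_v,\quad T_S=\frac1N\sum_Sw_c,\quad T=\sqrt{T_BT_S}.$$
Choose $\pi^-<\pi^+$ such that $T_B<T_S$ at $\pi^-$ and $T_B>T_S$ at $\pi^+$. Define $D>0$ by $\varphi(D)=\sigma$, so that $D\to\infty$ and $\sigma D\to0$. For $\pi=\pi^\pm$, set
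$$b_v^\pm=\pi+\sigma D-\frac\sigma D\log\frac{w_v}T,\qquad s_c^\pm=\pi+\frac\sigma D\log w_c.$$
At these profiles, $\varphi(z)/\sigma\to w_vw_c/T$. By (D.1), the interim marginal utilities tend to $kH(T_S/T-1)$ for buyers and to $(1-k)G(1-T_B/T)$ for sellers. These limits are all negative at $(b^+,s^+)$ and all positive at $(b^-,s^-)$.

*Step 2: a fixed point.* For an ask vector $s\in[s^-,s^+]$, call a grid bid *admissible* if it is at least $\max s+\sigma$. Let $R_B(s)$ assign to each buyer in $B$ his largest optimal admissible bid. For $b\in[b^-,b^+]$, define $R_S(b)$ in the same way, with admissible asks at most $\min b-\sigma$.

The cross derivatives are
$$\partial_s\partial_bu_B=\frac{\varphi(z)}\sigma\Big(\frac{(v-s)z}\sigma-1+k\Big),\qquad\partial_b\partial_su_S=\frac{\varphi(z)}\sigma\Big(\frac{(b-c)z}\sigma-k\Big).$$
They are positive when $z\ge1$ and the opponent's bid lies in its box. Suppose that $s\le s'$ but $R_B(s)_v>R_B(s')_v$. Both bids are then admissible against both vectors. The higher bid is at least as good against $s$, and hence against $s'$. This contradicts the definition of $R_B(s')$. So $R_B$ is nondecreasing, and the same argument applies to $R_S$.

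For $z\ge0$, the sellers in $S$ contribute to a buyer's marginal utility a term that decreases in his bid. The sellers who ask $1$ contribute a negative term, which is $o(1)$ for bids up to $v^*$. By Step 1, his marginal utility against $s^+$ is therefore negative on $[b_v^+-1/M,1]$. Against $s^-$, it is positive on $[\max s^-+\sigma,\ b_v^-+1/M]$. Thus $R_B(s^+)\le b^+$ and $R_B(s^-)\ge b^-$. By reflection, $R_S(b^+)\le s^+$ and $R_S(b^-)\ge s^-$.

Consequently, $R_S\circ R_B$ is a nondecreasing map from $[s^-,s^+]$ into a finite subset of this box. Its iterates from $s^+$ decrease to a fixed point $s$. Put $b=R_B(s)$.

*Step 3: the fixed point is an equilibrium.* For $z\ge2D$ we have $\varphi(z)/\sigma=o(1)$. So (D.1) gives $b_v\le\max s+2\sigma D+1/M$ and $s_c\ge\min b-2\sigma D-1/M$. Together with admissibility, this places all bids in $B$ and asks in $S$ within $o(1)$ of $\pi=\max s$. This price stays a fixed distance away from $c^*$ and $v^*$.

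Since $-z\Phi(z)\le1$, we have $u_B\le(v-s)\Phi(z)+\sigma$. Any bid therefore gives a buyer $v\in B$ at most
$$\frac{v-\pi}N\sum_{c\in S}\Phi(z)+o(1).$$
An admissible bid near $\pi+\sigma D$ gives him $(v-\pi)H-o(1)$. Every bid that is at least as good must have $\Phi(z)=1-o(1)$ against each $c\in S$, and is thus admissible. Hence $b_v$ is optimal on the whole grid. The same holds for the sellers in $S$.

The values of the remaining buyers lie below all asks, so by (D.1) bidding $0$ is optimal for them. Likewise, asking $1$ is optimal for the remaining sellers. The profile is a pure equilibrium whose outcome is within $o(1)$ of the posted price $\pi$. Proposition 3 completes the proof. ∎

## Appendix E. Proofs of Theorems 2 and 3

### Appendix E.1. Proof of Theorem 2

Consider a limit $(\beta,\alpha)$ as in Proposition 1. If $\underline p>\overline p$, there is no trade, so assume that $\underline p\le\overline p$. With executed errors,
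$$\partial_bu_B=\Big(v-\frac{b+s}2\Big)\frac{\varphi(z)}\sigma-k\Phi(z).$$

We claim that $\beta(v)\ge2v-\underline p$ for all $v<\underline p$. Suppose not. Then $z\to-\infty$ against every seller. Let $z_0$ be the largest of these values of $z$, and divide the interim marginal utility by $\varphi(z_0)/\sigma$. The terms containing $\Phi$ vanish, because eventually $\Phi(z)\le\varphi(z_0)$. The terms with $\alpha(c)>\underline p$ vanish as well. The remaining terms are positive, and the one with $z=z_0$ is bounded away from zero. The buyer would thus raise his bid, a contradiction.

Put $y=N^{-1/2}$ and suppose that $\underline p\ge3y$. The lowest-cost seller has $c_1\le1/N$ and asks $\underline p$. By the mirror image of Lemma 1, this ask maximizes $W(c_1,\cdot)$, and in the limit she trades with all tied buyers. Buyers with $v<\underline p$ therefore bid below $\underline p$. By the claim, those with $v\ge\underline p-y$ bid at least $\underline p-2y$. The inequality $W(c_1,\underline p-2y)\le W(c_1,\underline p)$ now gives
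$$(\underline p-3y)(y-2/N)\le2(1-k)\,y\,(1-\underline p+2/N).$$
This implies the first of the following bounds, which is trivial if $\underline p<3y$. The second is its mirror image:
$$\underline p\le\frac{2-2k}{3-2k}+O(y),\qquad\overline p\ge\frac1{1+2k}-O(y).$$
The second fraction exceeds the first by $(1-2k)^2/((1+2k)(3-2k))$.

On the event used in Appendix D.1, either the trade probability or $\overline p-\underline p$ is below $\delta$. For $k\ne1/2$, the latter is impossible if $\delta$ is small and $N$ is large. For $k=1/2$, it forces $|\underline p-1/2|\le\delta+O(y)$. The distance bounds and compactness arguments of Appendix D.1 finish the proof. ∎

### Appendix E.2. Proof of Theorem 3

Suppose that $H(\underline p)>0$. Choose $x>0$ with $G(\underline p+4x)\ge x$, and let $\gamma=\gamma(x)\le x$. By the mirror image of Lemma 1 and by Lemma 2, almost every $c$ with $\alpha(c)\le\underline p+3x$ satisfies $\alpha(c)-c\ge\gamma$. In particular, $\underline p\ge\gamma$. Define two intervals in $(0,1)$:
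$$J=[\underline p-\gamma/8,\ \underline p+2x],\qquad J'=[\underline p-\gamma/4,\ \underline p+3x].$$

For small $\sigma$, every $c$ with $\alpha_\sigma(c)\in J'$ has $\alpha_\sigma(c)-c\ge\gamma/2$. Otherwise, a subsequence has $c_\sigma\to c_0$ and $\alpha_\sigma(c_\sigma)\to s_0\in J'$ with $s_0-c_0\le\gamma/2$. Then $c_0>0$. For almost every $c<c_0$, monotonicity gives $\alpha(c)\le s_0$, and so $c+\gamma\le s_0$. Letting $c\uparrow c_0$ yields a contradiction.

By (A.2), $m_S(c)$ is therefore bounded, uniformly in small $\sigma$, on the set where $\alpha_\sigma(c)\in J'$. Bids in $J$ are at least $\gamma/8$ away from asks outside $J'$. Hence
$$\mathbb E_v\big[\mathbb 1\{\beta_\sigma\in J\}m_B\big]\le\mathbb E_c\big[\mathbb 1\{\alpha_\sigma\in J'\}m_S\big]+\frac1\sigma\varphi\Big(\frac\gamma{8\sigma}\Big)=O(1).\tag{E.1}$$

Now consider almost any $v\in(\underline p,\underline p+x)$ that is not an atom of $H$. By Lemma 1, $\beta(v)\in[\underline p,v]$, so eventually $\beta_\sigma(v)\in J$. Either $\beta(v)<v$ and $e_\sigma(v)\to0$, or $\beta(v)=v$ and ties have probability zero. In both cases, the right side of the buyer's condition in (A.2) tends to $kH(\beta(v))\ge kH(\underline p)$. Thus
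$$\liminf_{\sigma\to0}m_B(v)\ge\frac{kH(\underline p)}{v-\underline p}.$$
The buyer's density is at least $1/L$, so this lower bound has infinite integral over $(\underline p,\underline p+x)$. By Fatou's lemma, this contradicts (E.1). Hence $H(\underline p)=0$, and $G(\overline p)=0$ by reflection. ∎
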